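\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage{geometry}
\usepackage{hyperref}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rare}{\mathrm{rare}}

\title{Learning Banach-Tarski Embeddings of\\ Shallow Trees from Unlabeled Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Banach-Tarski embedding stores a labeled tree in one vector of $\R^d$, using a random vector for each token and a random orthogonal matrix for each attribute. We give a polynomial time algorithm that recovers these vectors and matrices from the embeddings of unknown random trees. The size $l$ and height $h$ of the trees must satisfy $lh^3\le d^{1-\epsilon}$. We assume that there are more than $d$ tokens, that every token has at least inverse polynomial probability in every context, and that every attribute is both present and absent at the root with at least inverse polynomial probability. When the matrices are Haar unitary, nothing else is assumed. In particular, most of each vector may consist of features that occur only once in the whole data set. When they are Haar orthogonal, we also need a tail bound on the distribution of paths. The learned embedding decodes new trees, including their nodes at positions that never occurred in the data.
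\end{abstract}

\section{Introduction}
The Banach-Tarski (BT) embedding was introduced by Maher \cite{Maher} as a model of how the latent vectors of a transformer could hold recursive data. Each node of a tree contributes its token vector, multiplied by the attribute matrices along its path. A recursive decoder reads the tree back by taking inner products.

That decoder must be given the token vectors and the matrices. Someone who studies a trained network has neither, and does not know the trees. For the model to be of use in interpretation, we need answers to two questions:
\begin{enumerate}
\item Can the tokens and attributes be computed from embedding vectors alone?
\item Can we then read parts of a data structure that never occurred in the data?
\end{enumerate}

The usual tool for such questions is dictionary learning, which lists the features that occur repeatedly. A BT embedding has one feature for each pair of a path and a token, so the number of features is exponential in the height. They are strongly dependent, since a node cannot occur without its parent. Those that occur twice in a data set of polynomial size may account for a vanishing part of each vector. Even an accurate list of them would not say which are images of the same token.

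We answer both questions positively (Theorem \ref{main} and Corollary \ref{decode}). The trees may have size $l$ and height $h$ with $lh^3\le d^{1-\epsilon}$, so at polylogarithmic height their size can be nearly linear in $d$. We need more than $d$ tokens and two conditions that exclude degenerate data. Each token must have probability at least $d^{-C}$ at each node, given the rest of the tree. Each attribute must occur at the root with probability between $d^{-C}$ and $1-d^{-C}$. Shapes and labels may otherwise depend on each other in any way.

This suffices when the matrices are drawn from the unitary subgroup $U_{d/2}\subset O_d$. When they are drawn from all of $O_d$, as in \cite{Maher}, we also assume that rare paths have small total probability. Section \ref{random} explains the difference.

The algorithm has three stages:

\begin{center}
\begin{tabular}{|c|c|}
\hline
Property of the embedding & What it reveals \\
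\hline
Changing one label translates the vector & Approximate features \\
Inner products with features are nearly $0$ or $1$ & Which samples contain them \\
Attributes preserve distances between tokens & Tokens, nodes and matrices \\
\hline
\end{tabular}
\end{center}

The degree of the polynomial running time is large. Our results concern the BT model, and we make no claim that trained transformers follow it.

\subsection{Related Work}
Maher \cite{Maher} defined the embedding and observed experimentally that decoding needs dimension roughly proportional to the size of the tree. Binding by random matrices was studied earlier by Gallant and Okaywe \cite{GO}.

In ``Relational Composition in Neural Networks'' \cite{WV}, Wattenberg and Vi\'egas argue that binding creates two problems for feature discovery. One concept produces many ``echo'' features, and rare combinations form ``dark matter'' that a dictionary misses. They suggest looking for a linear map that pairs up echoes. Our theorem carries out this suggestion in the BT model, in the presence of dark matter. McCoy et al.\ \cite{MLDS} fit binding models to network activations when the underlying structures are known. We know of no earlier guarantee for learning recursive binding matrices without supervision.

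Barak, Kelner and Steurer \cite{BKS} introduced sum-of-squares methods to dictionary learning, and Ma, Shi and Steurer \cite{MSS} improved the running time. These results limit the correlations between coefficients. Awasthi and Vijayaraghavan \cite{AV} allow arbitrary supports, with symmetric random values and a fraction of samples whose supports are random. All three concern dictionaries of polynomial size. Peng, Kleinberg and Garg \cite{PKG} study when a dictionary with small reconstruction error must contain the prevalent features.

Our first stage borrows three ideas. Choosing a spanning set by increasing a determinant comes from barycentric spanners \cite{AK}. Reading solutions from multiplication operators is the method of Henrion and Lasserre \cite{HL}. Testing for an unknown vector by a sequence of measurements is familiar from quantum property testing \cite{HLM}.

\section{The Learning Problem}
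\subsection{Definitions}
Let $T$ be a finite set of \emph{tokens} and $A$ a finite set of \emph{attributes}. A \emph{path} is a word in $A$. A \emph{tree} $\tau$ is a nonempty finite set of paths closed under prefixes, called its \emph{shape}, with a token assigned to each path.

An \emph{embedding} consists of unit vectors $e_t\in\R^d$ for $t\in T$ and matrices $M_i\in O_d$ for $i\in A$. For $x=i_1\cdots i_j$ put $M_x=M_{i_1}\cdots M_{i_j}$. We call $a_{x,t}=M_xe_t$ an \emph{atom}, and regard atoms as indexed by the pairs $(x,t)$. Let $\chi_a(\tau)\in\{0,1\}$ record whether $\tau$ contains the atom $a$. Then
$$BT(\tau)=\sum_a\chi_a(\tau)\,a .$$

Fix $0<\epsilon<1$ and $C\ge3$, and put $q=d^{-C}$. Let $\cD$ be a distribution on trees, and let $p_x$ be the probability that its shape contains $x$. We assume:
\begin{enumerate}[label=(A\arabic*)]
\item Trees have at most $l$ nodes and height at most $h$, where $1\le h\le l$ and $lh^3\le d^{1-\epsilon}$.
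\item $|T|>d$. Given the shape and all other labels, each node carries each token with probability at least $q$.
\item $q\le p_i\le 1-q$ for every $i\in A$.
\end{enumerate}
These imply $|T|\le1/q$ and $|A|\le l/q$.

The embedding is drawn after $\cD$ is fixed. Its vectors and matrices are independent, the $e_t$ are uniform on the sphere, and one of the following holds:
\begin{itemize}
\item[(U)] $d$ is even and the $M_i$ are Haar distributed in $U_{d/2}\subset O_d$.
\item[(O)] The $M_i$ are Haar distributed in $O_d$, and $\sum_xp_x^{1-\epsilon}\le1/q$.
\end{itemize}

\begin{theorem}\label{main}
There are a constant $K=K(\epsilon,C)$ and a randomized algorithm running in time $d^{K}$ with the following property for all large $d$. Assume (A1)--(A3) and either (U) or (O). The algorithm is given $|T|$ and the vectors $BT(\tau)$ for independent samples $\tau$ from $\cD$, each with an arbitrary error of norm at most $d^{-K}$. With probability at least $1-q$ over the embedding, the samples and its own choices, it outputs families $(\hat e_t)$ and $(\hat M_i)$ which, after renaming tokens and attributes, satisfy
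$$|\hat e_t-e_t|\le q\quad(t\in T),\qquad \|\hat M_i-M_i\|\le q\quad(i\in A).$$
\end{theorem}

The recursive decoder of \cite{Maher} starts at the root. At a path $x$ it outputs the token maximizing $\ip{a_{x,t}}{v}$ and visits the children of $x$, provided the maximum exceeds $1/2$.

\begin{corollary}\label{decode}
Under the same assumptions, let $\tau$ be any tree of size at most $l$ and height at most $h$, chosen independently of the embedding. With probability at least $1-2q$, the recursive decoder using $\hat e_t$ and $\hat M_i$ recovers $\tau$ from $BT(\tau)$, up to the same renaming.
\end{corollary}

\subsection{Examples}
The tail condition in (O) holds whenever $\cD$ uses at most $d^C$ paths. For suitable $C$, this covers every distribution with a bounded number of attributes and height $O(\log d)$.

For an example of (U), take two attributes and $h=\lceil\log^2d\rceil$. Form the union of about $l/h$ uniformly random paths of length $h$, and delete each branch of the root with probability $1/2$. Label the nodes in any way that satisfies (A2). In a data set of polynomial size, with high probability no path longer than $O(\log d)$ occurs in two samples. All but an $O(1/\log d)$ fraction of the nodes in the data thus contribute features that are never seen again. Corollary \ref{decode} reads them all.

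Each part of (A2) and (A3) has a purpose. Without randomness in the labels, $\cD$ could be supported on a few trees. With fewer than $d$ tokens, trees of height one determine $M_i$ only on a proper subspace. An attribute that never occurs cannot be learned. Finally, a list of fixed length can be read from either end, by replacing its matrix with the inverse and rotating the tokens. The upper bound in (A3) excludes this by singling out the root.

\subsection{Conventions}
Put $\delta=d^{-\epsilon/4}$ and $\omega=\delta^{1/13}$. We choose parameters
$$q\gg\gamma\gg p\gg\alpha\gg\rho,$$
each a sufficiently large constant power of the previous one. We then choose large constant integers $m$ and $D$, in that order. Last come the number $N$ of samples and the exponent $K$. Constants in $O(\cdot)$ may depend on $\epsilon,C,m,D$.

A quantity is \emph{negligible} if it is $O(d^{C'-c'm})$ for some $C',c'>0$ that do not depend on $m$. By the choice of $m$, it is smaller than any prescribed power of $\rho$. A probability is \emph{overwhelming} if it is $1-\exp(-d^{\Omega(1)})$.

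A path is \emph{common} if $p_x\ge p^2$ and \emph{rare} if $p_x<\rho$. An atom is rare if its path is. Since $\sum p_x\le l$, only polynomially many atoms are not rare. We write $v=BT(\tau)$, and $v_\rare$ for the sum of the rare atoms of $\tau$. The expectation under $\cD$ is $\E$, and the sample average is $\hE$.

\subsection{Properties of the Embedding}
\subsubsection*{Relabeling}
Draw a tree from $\cD$ conditioned on containing $x$, and overwrite the label of $x$ with $s$. By (A2), the resulting law $\nu_{x,s}$ has density at most $1/(qp_x)$ with respect to $\cD$. For $s\ne t$, call $b=a_{x,s}-a_{x,t}$ a \emph{token difference} at $x$, and let $w_b$ be the density of $\nu_{x,s}-\nu_{x,t}$. Then for every function $F$,
\begin{equation}\label{relabel}
|w_b|\le\frac1{qp_x},\qquad \E|w_b|=2,\qquad
\E[w_bF(v)]=\E_{\nu_{x,t}}[F(v+b)-F(v)].
\end{equation}
If $x$ is common, both densities and $|w_b|$ are at most $1/(2\alpha)$.

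\subsubsection*{Random Estimates}
The next four lemmas are proved in Section \ref{random}.

\begin{lemma}\label{read}
Each of the following holds with overwhelming probability.
\begin{enumerate}[label=(\alph*)]
\item A fixed nontrivial reduced word $g$ of length at most $4h$ in the $M_i^{\pm1}$ has $|\tr g|\le h^2d^{\epsilon/2}$.
\item For a fixed atom $a$ and a fixed set $S$ of at most $l$ atoms, all with paths of length at most $h+1$, the sum $\sum_{a'\in S}\ip a{a'}$ is within $\delta$ of $\mathbf 1[a\in S]$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{norm}
Assume (U). For fixed real coefficients $r=(r_a)$ on the atoms with paths of length at most $h$, and an absolute constant $C_0$,
$$\Pr\Big[\,\Big|\sum_ar_aa\Big|>C_0\sqrt h\,\|r\|_2\Big]\le e^{-d/(4h^2)} .$$
\end{lemma}

\begin{lemma}\label{dark}
With overwhelming probability, $|\hE[w\,v_\rare]|\le1/10$ for all weights $w$ on the samples with $|w|\le1/\alpha$ and $\hE|w|\le3$.
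\end{lemma}

\begin{lemma}\label{finger}
With probability at least $1-q/2$, both of the following hold.
\begin{enumerate}[label=(\alph*)]
\item For all distinct atoms $a_{x,s},a_{y,t}$ of probability at least $q^2/9$ and all tokens $s'\ne t'$, we have $|\ip{a_{x,s}}{a_{y,t}}-\ip{e_{s'}}{e_{t'}}|>\gamma$ unless $x=y$ and $\{s,t\}=\{s',t'\}$.
\item For every $s$, the matrix with columns $(e_t-e_s)_{t\in T}$ has $d$-th singular value at least $\gamma$.
\end{enumerate}
\end{lemma}

\subsubsection*{Samples}
We assume the conclusions of Lemmas \ref{dark} and \ref{finger} from now on. We also assume that of Lemma \ref{read}(b) whenever $a$ is not rare and $S$ is either a sampled tree or one atom that is not rare.

By Hoeffding's inequality, we may further assume that $\hE[wF(v)]$ and $\E[wF(v)]$ differ by at most $d^{-10D}$. Here $F$ is any monomial of degree at most $D$, and $w$ is $1$, or $\chi_a$ for an atom that is not rare, or $w_b$ at a common path. The bound includes the error in the observed vectors. We use it below to pass between $\hE$ and $\E$.

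\section{Searching for Token Differences}
A token difference $b$ has $|b|^2\approx2$, and $\ip bv$ is always close to $\{-1,0,1\}$. Suppose that $u$ is another vector with these properties. Both $v$ and $v+b$ occur in \eqref{relabel}, so $\ip ub$ must be close to an integer. If that integer is $2$, then $u$ is close to $b$. Thus $b$ is an isolated solution of a polynomial system. The system can have exponentially many other solutions, so we must arrange not to lose $b$ among them.

\subsection{Pseudo-Expectations}
A \emph{pseudo-expectation on the ball} $|u-u_0|\le R$ is a linear functional $\pE$ on the polynomials in $u\in\R^d$ of degree at most $D$, with $D$ even, such that
$$\pE1=1,\qquad \pE f^2\ge0,\qquad \pE\big[f^2(R^2-|u-u_0|^2)\big]\ge0$$
whenever the degrees allow. On the balls we use, its values on monomials are $O(1)$. It satisfies the Cauchy--Schwarz inequality. By the Markov--Luk\'acs theorem, it respects every polynomial inequality in one affine function of $u$ that holds on the ball and has degree less than $D$.

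For a finite set $Z$ of integers, write $P_Z(y)=\prod_{z\in Z}(y-z)$. Abbreviate $P=P_{\{-1,0,1\}}$ and $\bar P=P_{\{-2,\dots,2\}}$. Let $\cC$ be the convex set of pseudo-expectations on the ball $|u|^2\le2+2\delta$ that satisfy
\begin{equation}\label{constraints}
\pE\,\hE\,P(\ip uv)^{2j}\le(10\delta)^{2j}\qquad(1\le j\le D/6).
\end{equation}
It contains evaluation at any atom that is not rare, and at any token difference at a common path. The bounds \eqref{constraints} remain true, up to a factor $2$, with $\E$ in place of $\hE$.

\begin{lemma}\label{vanish}
Let $Q(y_1,\dots,y_n)$ be a fixed polynomial that vanishes to order $k$ at every point of a fixed grid $Z_1\times\dots\times Z_n$. Let $L$ be a linear functional on the polynomials of sufficiently large constant degree, nonnegative on squares. If $\eta\le1$ and $L(P_{Z_i}(y_i)^{2j})=O(B\eta^{2j})$ for all $i$ and all $j\ge0$ in range, then $L(Q)=O(B\eta^k)$.
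\end{lemma}

\begin{proof}
Write $P_i=P_{Z_i}(y_i)$. Repeated division gives $Q=\sum_\beta R_\beta\prod_iP_i^{\beta_i}$, where $R_\beta$ has degree less than $|Z_i|$ in $y_i$. The $P_i$ are local coordinates at every grid point. By induction on $|\beta|$, each $R_\beta$ with $|\beta|<k$ vanishes on the grid and is therefore zero.

The inequality $\prod z_i^{2\beta_i}\le\sum_i(\beta_i/|\beta|)z_i^{2|\beta|}$ has a sum-of-squares proof, due to Hurwitz (see \cite{Reznick}). It gives $L(\prod P_i^{2\beta_i})=O(B\eta^{2|\beta|})$. Together with the univariate inequality $y_i^{2j}\le O(1+P_i^{2j})$, it also gives $L(R_\beta^2)=O(B)$. Now apply Cauchy--Schwarz to each term.
\end{proof}

In our applications, $L$ is $\pE$ followed by an expectation over a bounded number of vectors $v$. Each has density at most $B$ with respect to the true or the empirical law. The variables are the $\ip uv$, controlled by \eqref{constraints}. We may add a variable with $Z=\{0\}$, namely an affine function of $u$ that is $O(\eta)$ on the ball.

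Let $\psi_k$ be the polynomial of degree less than $5k$ such that $\psi_k(y)-z$ vanishes to order $k$ at $y=z$, for $z=-2,\dots,2$. We use $\psi=\psi_m$ to round to the nearest integer. Define
$$\Phi_k(u)=\big(1,\ \psi_k(\ip u\cdot)\big)^{\otimes4}\in\big(\R\oplus L^2(\hE)\big)^{\otimes4},
\qquad \kappa(\pE)=\pE\big[\Phi_m(u)\Phi_m(u)^{\mathsf T}\big].$$

\subsection{The Search}
\subsubsection*{Algorithm 1:}
\begin{enumerate}
\item Start with $S=\alpha^9I$. Find $\pE\in\cC$ maximizing $\tr(S^{-1}\kappa(\pE))$ to within $1$. If the value found is at least $1$, add $\kappa(\pE)$ to $S$ and repeat.
\item Let $\pE$ be the average of the pseudo-expectations used in these additions and of the uniform distribution on $|u|\le d^{-3}$. It belongs to $\cC$.
\item Give the polynomials of degree at most $20m$ the inner product $\pE[ff']$, and let $n$ be the dimension of this space. For $g\in\R^d$, define the symmetric operator $X_g$ by $\ip f{X_gf'}=\pE[f\ip guf']$.
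\item Let $f$ be a random member of an orthonormal basis. Repeat the following $R=\lceil96\omega^{-2}\log(8n)\rceil$ times.
\begin{enumerate}
\item Add the vector $\pE[f^2u]$ to the output list.
\item Draw a standard Gaussian $g$ and a uniform $\theta\in[-24/\omega,24/\omega]$.
\item Of the two spectral projections for $X_g\ge\theta$ and $X_g<\theta$, choose $\Pi$ with probability $\|\Pi f\|^2$. Replace $f$ by $\Pi f/\|\Pi f\|$.
\end{enumerate}
\item Run step 4 independently $8nd$ times.
\end{enumerate}

Every output has squared norm at most $2+2\delta$. The small ball in step 2 gives an interior point of $\cC$ with inverse polynomial margin, and makes the inner product in step 3 polynomially conditioned. Here and below, the inequalities we need have inverse polynomial slack. It is therefore enough to solve the convex programs and eigenvalue problems to polynomially many bits.

\begin{lemma}\label{isolate}
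Step 1 ends after polynomially many rounds. For every token difference $b$ at a common path, the polynomial $\pi(u)=\prod_{z=-2}^{1}(\psi(\ip ub)-z)$ satisfies
$$\pE\big[\pi^2|u-b|^2\big]\le3\sqrt\delta\;\pE\pi^2 .$$
\end{lemma}

\begin{proof}
\emph{The number of rounds.} Choose a constant $k$ with $\delta^{2k}\le\alpha^9/d$. It does not depend on $m$, and we take $m\ge k$. All the vectors $\Phi_k(u)$ lie in one subspace $V$ of dimension $n_0\le d^{21k}$. By Lemma \ref{vanish}, every member of $\cC$ gives $|\Phi_m|^2$ the value $O(1)$ and $|\Phi_m-\Phi_k|^2$ the value $O(\delta^{2k})$. Hence each added matrix has trace $O(1)$, and its block on $V^\perp$ has trace $O(\alpha^9/d)$.

Each addition at least doubles $\det S$, because $\det(I+Y)\ge1+\tr Y$ for $Y\succeq0$. The determinant is at most the product of those of the blocks on $V$ and $V^\perp$. After $j$ additions,
$$2^j\le\det(S/\alpha^9)\le\big(1+O(j/\alpha^9)\big)^{n_0}e^{O(j/d)} .$$
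This fails at $j=n_0d$, so there are fewer additions than that.

\emph{The weight of $b$.} Put $c(u)=\hE[w_b\psi(\ip uv)]$ and $\sigma=\bigotimes_{z=-2}^1(-z,w_b)$. Then
$$G(u):=\ip{\Phi_m(u)}\sigma=\prod_{z=-2}^1(c(u)-z),\qquad|\sigma|^2=O(\alpha^{-8}).$$
We have $c(b)=2+o(1)$, so $G(b)=24+o(1)$. When step 1 stops, $\Phi_m(b)^{\mathsf T}S^{-1}\Phi_m(b)\le2$, since evaluation at $b$ belongs to $\cC$. Cauchy--Schwarz gives
$$G(b)^2\le2\sigma^{\mathsf T}S\sigma\le O(\alpha)+2n_0d\;\pE G^2 .$$

Take independent vectors $v_{-2},\dots,v_1$ from the law on the right of \eqref{relabel}, and put $y_z=\ip u{v_z+b}$ and $y_z'=\ip u{v_z}$. Up to sampling error, $G-\pi$ is the expectation of
$$\prod_z\big(\psi(y_z)-\psi(y'_z)-z\big)-\prod_z\big(\psi(y_z-y'_z)-z\big).$$
This polynomial vanishes to order $m$ on $\{-1,0,1\}^8$. By Cauchy--Schwarz and Lemma \ref{vanish}, $\pE(G-\pi)^2$ is negligible. Since $n_0$ is bounded independently of $m$, we obtain $\pE\pi^2\ge d^{-21k-1}$.

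\emph{Isolation.} Put $y=\ip ub$, so $|y|\le3$ on the ball. As a polynomial in $y$, $\pi$ is divisible by $(\bar P(y)/(y-2))^m$. Considering $y\ge2-\sqrt\delta$ and $y<2-\sqrt\delta$ separately, we find
$$\pi^2(2-y)\le\sqrt\delta\,\pi^2+O(\delta^{-m})\bar P(y)^{2m}\qquad(|y|\le3).$$
Lemma \ref{vanish}, applied to $\bar P(y_0-y_0')^{2m}$, gives $\pE\bar P(y)^{2m}=O(\delta^{2m}/\alpha)$. By the ball constraint,
$$\pE[\pi^2|u-b|^2]\le\pE[\pi^2(4+4\delta-2y)]\le(4\delta+2\sqrt\delta)\pE\pi^2+O(\delta^m/\alpha).$$
The last term is negligible, and the lower bound on $\pE\pi^2$ absorbs it.
\end{proof}

The lemma makes $\pi$ an approximate common eigenvector of the operators $X_g$. Step 4 finds its eigenvalues even though the operators need not commute.

\begin{lemma}\label{list}
With overwhelming probability, every token difference $b$ at a common path is within $\omega$ of a vector on the output list.
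\end{lemma}

\begin{proof}
Call the choice in step 4(c) \emph{correct} if it takes the side of $\theta$ that contains $\ip gb$. Given $f$ and $g$, let $\xi$ be a random eigenvalue of $X_g$ drawn from the spectral measure of $f$. Write $[\cdot]$ for truncation to $[-24/\omega,24/\omega]$. The probability of an incorrect choice, given $f$, is
\begin{equation}\label{wrong}
\frac\omega{48}\;\E_{g,\xi}\big|[\xi]-[\ip gb]\big| .
\end{equation}
Both $\xi$ and $\ip gb$ have second moment at most $3$, so truncation changes each by at most $\omega/8$ in mean. Given $g$, the mean of $\xi$ is $\ip g{\pE[f^2u]}$. If $|\pE[f^2u]-b|>\omega$, then \eqref{wrong} is at least $\frac\omega{48}(\sqrt{2/\pi}-\frac14)\omega\ge\omega^2/96$. Hence a run makes only correct choices and outputs nothing within $\omega$ of $b$ with probability at most $(1-\omega^2/96)^R\le1/(8n)$.

Let $f_0$ be the polynomial of Lemma \ref{isolate}, scaled to norm one. Since $X_g$ is a compression of multiplication by $\ip gu$,
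$$\E_g\|(X_g-\ip gb)f_0\|^2\le\pE[f_0^2|u-b|^2]\le3\sqrt\delta .$$
Let $\Pi_1,\dots,\Pi_R$ be the projections for the correct choices. Formula \eqref{wrong} gives $\E\|f_0-\Pi_jf_0\|^2\le\omega\delta^{1/4}$, and so
$$\E\|f_0-\Pi_R\cdots\Pi_1f_0\|\le R\,\omega^{1/2}\delta^{1/8}=O(\delta^{1/104}\log d)\le\tfrac12 .$$
The probability that all choices are correct is
$$\tfrac1n\E\|\Pi_R\cdots\Pi_1\|_F^2\ge\tfrac1n\E\|\Pi_R\cdots\Pi_1f_0\|^2\ge\tfrac1{4n}.$$
Each run therefore finds $b$ with probability at least $1/(8n)$. All runs fail with probability at most $e^{-d}$, and there are polynomially many $b$.
\end{proof}

\section{Reading Atoms}
The list also contains spurious vectors. Even its good members cannot yet be used for reading, since their error $\omega$ is multiplied by $|v|\approx\sqrt l$. We now remove the spurious vectors and determine which samples contain each frequent atom. The \emph{density} of a set of samples is its size divided by $N$.

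\subsubsection*{Algorithm 2:}
\begin{enumerate}
\item Accept a listed vector $\hat b$ if $|\hat b|^2\ge1.9$ and there are weights $w$ with $|w|\le1/\alpha$, $\hE|w|\le3$, $|\hE[wv]-\hat b|\le1/10$ and
\begin{equation}\label{test}
\max_{\pE\in\cC}\ \pE\Big[\big(\hE[w\psi(\ip uv)]-\psi(\ip u{\hat b})\big)^2+\bar P(\ip u{\hat b})^{2m}\Big]\le\omega^m .
\end{equation}
Among accepted vectors within $1/2$ of each other, retain one.
\item For every four retained vectors whose pairwise inner products round to $1$, collect the retained vectors whose inner products with all four exceed $1/2$. If there are at least $|T|-1$, call their average and its negative \emph{centers}. Remove duplicates as in step 1, keeping centers in opposite pairs.
\item For each center $c$, consider the pseudo-expectations on the ball $|u-c|\le\omega^{1/5}$ that satisfy \eqref{constraints} with $P_{\{0,1\}}$ in place of $P$. Minimize $\pE\hE\psi(\ip uv)^2$ to within $\delta^m$, and let $I_c$ be the set of samples with $\pE\psi(\ip uv)>1/2$. If no feasible point is found, let $I_c$ contain every sample.
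\item Draw $p'$ uniformly from $[p,2p]$. Output $I_c$ if it has density at least $p'$, if $I_{-c}$ has density at least $qp/2$, and if $I_{c'}\setminus I_c$ has density at least $q^2\alpha/4$ for every other center $c'$.
\end{enumerate}

Step 1 is a convex feasibility problem in $w$, with a semidefinite program as its separation oracle.

\begin{lemma}\label{centers}
Every center is within $O(\omega^{1/4})$ of $a$ or $-a$, for an atom $a$ of probability at least $\alpha/2$. Every atom at a common path is within $O(\omega^{1/4})$ of a center.
\end{lemma}

\begin{proof}
Suppose $\hat b$ is within $\omega$ of a token difference $b$ at a common path. Take $w=w_b$. The first three conditions on $w$ follow from \eqref{relabel}. With $y=\ip u{v+b}$, $y'=\ip uv$ and $z=\ip u{\hat b-b}$, the polynomial
$$\big(\psi(y)-\psi(y')-\psi(y-y'+z)\big)^2+\bar P(y-y'+z)^{2m}$$
vanishes to order $2m$ on $\{-1,0,1\}^2\times\{0\}$. By \eqref{relabel} and Lemma \ref{vanish}, the left side of \eqref{test} is $O(\omega^{2m}/\alpha)$. So $\hat b$ is accepted.

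Conversely, let $\hat b$ be accepted, and apply \eqref{test} to evaluation at an atom $a$ that is not rare. Then $\ip a{\hat b}=n_a+O(\sqrt\omega)$ for some $n_a\in\{-1,0,1\}$, and $\hE[w\chi_a]-n_a$ is negligible. Up to a negligible error,
$$\hE[wv]=\sum_an_aa+\hE[wv_\rare].$$
Lemma \ref{dark} gives $|\sum n_aa|\ge\sqrt{1.9}-\frac15-o(1)>1$, so at least two of the $n_a$ are nonzero. Three cannot be nonzero, since that would force $|\hat b|\ge\sqrt3-o(1)$. Expanding the square now gives $|\hat b-\sum n_aa|^2=O(\sqrt\omega)$. Since $|w|\le1/\alpha$, an atom with $n_a\ne0$ has probability at least $\alpha/2$.

Each retained vector thus represents a set of two signed atoms, and two vectors whose inner product exceeds $1/2$ share one of them. Four distinct two-element sets that intersect pairwise have a common element, and any two-element set meeting all four contains it. In an average formed in step 2, the other signed atoms are distinct, so their average has squared norm at most $1/(|T|-1)+\delta$. This proves the first claim. For the second, use the $|T|-1$ differences $a_{x,s}-a_{x,t}$ with $x$ and $s$ fixed.
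\end{proof}

Let $\cF$ be the set of atoms of probability at least $p'$. It will be essential that $\cF$ does not depend on the embedding.

\begin{lemma}\label{exact}
Except with negligible probability over $p'$, the outputs of Algorithm 2 correspond one to one with the atoms $a\in\cF$. The output for $a$ differs from $\{\chi_a=1\}$ by a set of negligible density.
\end{lemma}

\begin{proof}
Let $c$ be a center near $\pm a_{x,s}$. Suppose that $a',a''$ are atoms at $x$ with $\ip c{a'-a''}=1+O(\omega^{1/4})$. For a tree containing $a'$, put
$$y=\ip uv,\qquad y'=\ip u{v-a'+a''},\qquad z=\ip u{a'-a''}-1 .$$
Relabeling sends the restriction of $\cD$ to these trees to a measure bounded by $\cD/q$. Also $z=O(\omega^{1/5})$ on the ball of step 3. With $Y=y-y'-z$, the polynomial
$$(\psi(y)-1)^2\big(Y(Y+1)/2\big)^{2m}$$
vanishes to order $2m$ on $\{0,1\}^2\times\{0\}$. Under our substitution $Y=1$ identically. By Lemma \ref{vanish},
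\begin{equation}\label{forced}
\pE\,\hE\big[\chi_{a'}(\psi(\ip uv)-1)^2\big]\ \text{ is negligible.}
\end{equation}
Thus $I_c$ contains $\{\chi_{a'}=1\}$, apart from a set of negligible density. If $c$ is near $-a_{x,s}$, this applies to every $a'=a_{x,t}$ with $t\ne s$.

If $c$ is near $a=a_{x,s}$, it applies to $a'=a$. In this case evaluation at $a$ is feasible, so $\pE\hE\psi^2$ exceeds $\hE\chi_a$ by at most a negligible amount. The identity
$$(\psi-\chi_a)^2=\psi^2-\chi_a-2\chi_a(\psi-1)$$
and \eqref{forced} show that $\pE\hE(\psi-\chi_a)^2$ is negligible. Hence $I_c$ agrees with $\{\chi_a=1\}$ up to negligible density.

It remains to check step 4. Suppose a center near $-a_{x,s}$ passes the second test. Then $p_x\ge qp/3$, so $x$ is common. There is therefore a center $c'$ near $a_{x,t}$ with $t\ne s$, and the third test fails.

A center near $a$ passes the first test exactly when $a\in\cF$, unless $p'$ falls in a set of negligible measure. If $a\in\cF$, the other labels at its path have probability at least $qp$, so the second test passes. Every other set $I_{c'}$ nearly contains $\{\chi_{a'}=1\}$ for some $a'\ne a$ whose path has probability at least $\alpha/2$. By (A2), a tree contains $a'$ but not $a$ with probability at least $q^2\alpha/2$. So the third test passes too.
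\end{proof}

\section{Recovering Tokens and Attributes}
Let $\chi=(1,(\chi_a)_{a\in\cF})$, and put
$$\Sigma=\E[\chi\chi^{\mathsf T}]+p^2I,\qquad W=\E[v\chi^{\mathsf T}].$$
By Lemma \ref{exact}, we know these matrices, and also $\Sigma^{-1}$, with negligible error. The regression of $v$ on $\chi$ can leave almost all of $v$ unexplained. Nevertheless it gives differences of atoms to high precision.

\begin{lemma}\label{regress}
With overwhelming probability, the following holds for all $a,a'\in\cF$. If the difference $\beta=\mathbf 1_a-\mathbf 1_{a'}$ of coordinate vectors has $\beta^{\mathsf T}\Sigma^{-1}\beta\le q^{-5}$, then $|W\Sigma^{-1}\beta-(a-a')|\le\gamma^3$.
\end{lemma}

\begin{proof}
Put $y=\Sigma^{-1}\beta$ and $w=\ip y\chi$. Then $\E w^2+p^2|y|^2\le q^{-5}$ and $\E[w\chi]=\beta-p^2y$. Summing over all atoms $c$,
$$Wy=\E[wv]=a-a'+\sum_cr_cc,\qquad
r_c=\begin{cases}-p^2y_c&c\in\cF,\\ \E[w\chi_c]&c\notin\cF.\end{cases}$$
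For $c\notin\cF$ we have $r_c^2\le2p\,\E[w^2\chi_c]$. Since $\sum_c\chi_c\le l$,
$$\|r\|_2^2\le p^4|y|^2+2pl\,\E w^2\le2plq^{-5}.$$
The coefficients $r$ depend only on $\cD$, $p'$ and the chosen pair. In case (U), Lemma \ref{norm} therefore bounds the error by $C_0\sqrt{2hplq^{-5}}\le\gamma^3$.

In case (O) we use the triangle inequality. Since $|\cF|\le l/p$, we have $\sum_{c\in\cF}|r_c|\le\sqrt{lpq^{-5}}$. An atom outside $\cF$ has a path of probability less than $2p/q$. By the tail condition, the expected number of such atoms in a tree is at most $(2p/q)^\epsilon/q$. Cauchy--Schwarz gives $\sum_{c\notin\cF}|r_c|\le\sqrt{l(2p/q)^\epsilon q^{-6}}$. Both sums are less than $\gamma^3/2$.
\end{proof}

This precision is much finer than the fluctuations of the distances between random tokens. Attributes preserve those distances, so the distances identify the tokens at every node.

\subsubsection*{Algorithm 3:}
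\begin{enumerate}
\item Consider the atoms of $\cF$ with estimated probability at least $q^2/8$. \emph{Link} two of them if the estimate of $\beta^{\mathsf T}\Sigma^{-1}\beta$ is at most $q^{-5}/2$, and estimate their difference by $W\Sigma^{-1}\beta$.
\item Find the connected component with exactly $|T|$ atoms and estimated total probability above $1-q/2$. Name its atoms $e_t$.
\item Mark a link with $\{s,t\}$ if its estimated squared length is within $\gamma$ of that of $e_s-e_t$. Call $|T|$ atoms a \emph{node} if they are joined pairwise by marked links. Label each of its atoms with the token common to the marks on that atom's links.
\item Fix a token $s$. Solve the equations $2\ip{e_s}{e_t-e_s}=-|e_t-e_s|^2$ for $e_s$ by least squares, and obtain all the $\hat e_t$. For each node $x$, solve $M_x(e_t-e_s)=a_{x,t}-a_{x,s}$ for $\hat M_x$ in the same way.
\item Output the $\hat e_t$. Output $\hat M_x$ for each nonroot node of estimated probability at least $q/2$, unless $\tr(\hat M_x^{\mathsf T}\hat M_y\hat M_z)>d/2$ for some nonroot nodes $y,z$.
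\end{enumerate}

\begin{proof}[Proof of Theorem \ref{main}]
Run the three algorithms in turn. By Lemma \ref{regress}, the difference along every link is known to within $2\gamma^3$.

Let $p_x\ge q/4$. Every atom at $x$ has probability at least $q^2/4$. For two such atoms, $\beta=\E[w_b\chi]$, so $\ip\beta y^2\le\E w_b^2\cdot y^{\mathsf T}\Sigma y$ for all $y$. Hence $\beta^{\mathsf T}\Sigma^{-1}\beta\le16q^{-4}$, and the atoms at $x$ are pairwise linked.

A root atom is never linked to an atom elsewhere. To see this, let $y$ be $1$ on the root atoms, $-1$ on the constant coordinate and $0$ elsewhere. Then $\ip y\chi=0$, so such a pair has $\beta^{\mathsf T}\Sigma^{-1}\beta\ge1/(p^2(|T|+1))>q^{-5}$. The root is therefore a component that qualifies in step 2. Any qualifying component contains an atom of probability at least $1/(2|T|)\ge q/2$, so it consists of the atoms at that atom's path. By (A3), this path is the root.

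By Lemma \ref{finger}(a), a link is marked $\{s,t\}$ exactly when it joins $a_{x,s}$ and $a_{x,t}$ for some $x$. Thus each node of step 3 consists of the atoms at one path, correctly labeled, and every path with $p_x\ge q/4$ appears. By Lemma \ref{finger}(b), the solutions in step 4 have error $O(\sqrt{|T|}\,\gamma^2)\le q$.

Every attribute is a candidate in step 5, by (A3). A longer candidate $x=yi$ is discarded, because $p_y\ge p_x\ge q/4$ and both $y$ and $i$ are nodes. An attribute $i$ is not discarded, because $i^{-1}yz$ is a nontrivial word and Lemma \ref{read}(a) applies. The output matrices are therefore exactly the estimates of the attributes.

Lemma \ref{finger} fails with probability at most $q/2$, and the other failure probabilities have a negligible sum. Every step takes polynomial time.
\end{proof}

\begin{proof}[Proof of Corollary \ref{decode}]
A correct run of the decoder examines polynomially many atoms, all determined by $\tau$. Lemma \ref{read}(b) applies to each. Using the learned parameters changes each inner product by $O(hlq)=o(1)$, so all its decisions are correct.
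\end{proof}

\section{Random Matrices and Learning}\label{random}
We use the standard concentration of Lipschitz functions on products of spheres, of unitary groups, and of cosets of $SO_d$ \cite{Meckes}. A $1$-Lipschitz function, for the Euclidean or Frobenius product metric, deviates from its mean by $z$ with probability at most $2e^{-\Omega(dz^2)}$.

\subsubsection*{Single Words}
We estimate a trace by revealing the trajectory of a vector one step at a time, a method also used in \cite{AGL}.

\begin{proof}[Proof of Lemma \ref{read}]
(a) In case (O), condition on the determinants. In case (U), take all spans over $\mathbb C$. We may assume that $g=g_k\cdots g_1$ is cyclically reduced. Let $z_0$ be an independent uniform unit vector and $z_j=g_jz_{j-1}$. Let $\theta_j$ be the length of the projection of $z_j$ on the span of $z_0,\dots,z_{j-1}$.

After $j$ steps, the matrix $g_{j+1}$ has been revealed on a subspace $V_j$. Since the word is reduced, $V_j$ lies in the span of $z_0,\dots,z_{j-1}$. Its image lies in the span of $z_0,\dots,z_j$. Conditionally on the past,
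$$z_{j+1}=g_{j+1}\Pi_{V_j}z_j+\xi,$$
where $\xi$ is uniform on a sphere of radius at most one in $(g_{j+1}V_j)^\perp$. Hence $\E\theta_{j+1}^2\le\E\theta_j^2+O(k/d)$, and $\E\theta_j^2=O(k^2/d)$.

By cyclic reduction, $g_kV_{k-1}$ lies in the span of $z_1,\dots,z_{k-1}$. Let $\theta'$ be the length of the projection of $z_0$ on that span. The reversed trajectory gives $\E\theta'^2=O(k^2/d)$. Therefore
$$|\E\tr g|=d\,|\E\ip{z_0}{z_k}|\le d\,\E[\theta'\theta_{k-1}]=O(k^2).$$
The function $\tr g$ is $k\sqrt d$-Lipschitz, so concentration proves (a).

(b) Let $a=a_{x,t}$. Remove $a$ from $S$ if it is there, since it contributes exactly $1$. The remaining sum is $\sum_s\ip{e_t}{Q_se_s}$, where $Q_s$ is the sum of $M_x^{\mathsf T}M_y$ over $a_{y,s}\in S$. By (a) and (A1), with overwhelming probability
$$|\tr Q_t|\le d^{1-\epsilon/2},\qquad\sum_s\|Q_s\|_F^2\le2ld .$$
Given the matrices, we have a quadratic form in the tokens with mean $\tr Q_t/d$. The Hanson--Wright inequality holds under Lipschitz concentration \cite{Adamczak}. For $z\ge1$, it bounds the probability of a deviation $z\sqrt{2l/d}$ by $2e^{-\Omega(z)}$. Take $z=d^{\epsilon/5}$.
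\end{proof}

\subsubsection*{Sums of Many Words}
\begin{proof}[Proof of Lemma \ref{norm}]
Identify $\R^d$ with $\mathbb C^{d'}$, where $d'=d/2$, and put $n=\lfloor d/(4h^2)\rfloor$. First suppose that $r$ is supported on paths of one length $j$. We show that $Y=\sum r_aa$ satisfies
\begin{equation}\label{moment}
\E|Y|^{2n}\le e^{O(n)}\|r\|_2^{2n},
\end{equation}
with an absolute constant.

The coordinates of $Y^{\otimes n}$ are holomorphic polynomials in the matrices and tokens. We compare them with their values at independent complex Gaussians of entry variance $1/d'$. Homogeneous polynomials of degree $k$ in one matrix split into subspaces indexed by the partitions $\lambda$ of $k$. These are orthogonal for both measures, and on each the squared Haar norm equals the squared Gaussian norm times
$$\prod_{(i,i')\in\lambda}\frac{d'}{d'+i'-i};$$
see \cite{FK}. This factor is at most $e^{k^2/d'}$ for $k\le d'/2$. For a token, polar coordinates show that the corresponding factor is at most one. Different degrees are orthogonal, so the comparisons tensorize. Passing to Gaussians thus costs at most $e^{(nh)^2/d'}\le e^n$.

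Now expand the Gaussian moment by Wick's formula. Each pairing contributes a nonnegative weight, independent of $r$, times the inner product of $r^{\otimes n}$ with a copy whose tensor legs are permuted. That inner product is at most $\|r\|_2^{2n}$ in absolute value. The weights sum to $\E|G^jg|^{2n}$, for a single Gaussian matrix $G$ and vector $g$.

Apply Gram--Schmidt to $g,Gg,\dots$, obtaining $z_0,z_1,\dots$. Each $Gz_i$ is a fresh Gaussian vector. In this basis, the restriction of $G$ to the span of $z_0,\dots,z_{j-1}$ is a weighted shift plus a $j\times j$ triangular Gaussian matrix. The shift weights are lengths of Gaussian vectors with fewer than $d'$ entries. Let $X$ be the largest weight plus the Frobenius norm of the triangular part. Then $|G^jg|\le X^j|g|$, and $X$ is independent of $g$. It has mean at most $1+O(j/\sqrt d)$ and is a $2$-Lipschitz function of the Gaussian entries. Since $h^4\le d$ and $nh^2\le d$,
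$$\E X^{2nj}\le\E e^{2nj(X-1)}\le\exp O\big(nj^2/\sqrt d+n^2j^2/d\big)=e^{O(n)}.$$
Together with $\E|g|^{2n}\le2^n$, this proves \eqref{moment}.

For general $r$, sum over the $h+1$ lengths to get $(\E|Y|^{2n})^{1/2n}=O(\sqrt h\,\|r\|_2)$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{dark}]
In case (O), $\E|v_\rare|\le\rho^\epsilon/q\le\alpha/20$. Hoeffding's inequality gives $\hE|v_\rare|\le\alpha/10$, which suffices.

In case (U), put $J=\lceil(40C_0)^2lh\rceil$. For a given embedding, let $\zeta$ be the probability that $J$ independent trees have no rare path in common between any two of them and satisfy $|\sum v_\rare|>J/40$. For such trees the sum has a coefficient vector of norm at most $\sqrt{Jl}$. By Lemma \ref{norm}, the mean of $\zeta$ over embeddings is at most $e^{-d/(4h^2)}$.

Suppose some unit vector $\theta$ has $\Pr_{\cD}[\ip\theta{v_\rare}>1/40]\ge\alpha/d$. Conditioned on this event for all $J$ trees, two of them share a rare path with probability at most $J^2l\rho d/\alpha\le1/2$. Hence $\zeta\ge\frac12(\alpha/d)^J$. By (A1), $J\log(d/\alpha)=o(d/h^2)$. Markov's inequality shows that, with overwhelming probability, no such $\theta$ exists.

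Halfspaces have VC dimension $d+1$. With overwhelming probability, therefore, for every unit $\theta$ the samples with $|\ip\theta{v_\rare}|>1/40$ have density at most $4\alpha/d$. Since $|v_\rare|\le l$, we get $|\hE[w\ip\theta{v_\rare}]|\le3/40+4l/d\le1/10$.
\end{proof}

\subsubsection*{Distances between Tokens}
\begin{proof}[Proof of Lemma \ref{finger}]
The inner product of a uniform unit vector with a fixed vector of length at least one has density at most $\sqrt d$.

(a) If one of $s',t'$ lies outside $\{s,t\}$, condition on everything except that token. The probability of failure is at most $2\gamma\sqrt d$. Otherwise $\{s,t\}=\{s',t'\}$, and we may assume $x\ne y$. The difference of inner products is then $\ip{e_s}{(M_x^{\mathsf T}M_y-I)e_t}$. The second vector is independent of $e_s$. Its length is $|a_{y,t}-a_{x,t}|$, which is at least one with overwhelming probability by Lemma \ref{read}(b). The same bound applies.

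(b) Choose $d$ tokens other than $s$. Each of their columns is within $\gamma\sqrt d$ of the span of the others with probability at most $2\gamma d$. If none is, the smallest singular value of this square submatrix is at least $\gamma$.

The number of events is at most a fixed power of $1/q$, so the choice of $\gamma$ completes the proof.
\end{proof}

\subsubsection*{The Orthogonal Case}
Lemma \ref{norm} is false for $O_d$. A Haar orthogonal matrix has $\E M^2=I/d$. With $k$ attributes, the vector $\frac1k\sum_iM_i^2e_t$ therefore tends to $e_t/d$ as $k$ grows, although its coefficient vector has norm $k^{-1/2}$. Rare paths that repeat themselves can thus imitate a small multiple of a frequent atom and bias the regression of Lemma \ref{regress}. For unitary matrices this mean is zero.

The tail condition in (O) is used only to replace Lemma \ref{norm} in Lemmas \ref{dark} and \ref{regress}. We do not know whether Theorem \ref{main} holds for $O_d$ without it.

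\end{document}
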